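# A Sharp Threshold for Random MAP Queries in Selective Sum-Product Networks with Bounded Markov Blankets

Claude

*Autonomous unpublished manuscript*

### Abstract

Solvers for maximum a posteriori (MAP) inference in sum-product networks (SPNs) are commonly tested by dividing the variables at random into query, evidence and hidden variables. We show that the complexity of such queries can have a sharp threshold in the hidden proportion $h$. We consider selective SPNs $\mathcal S$ with strictly positive distributions, bounded domains, and Markov blankets of size at most a constant $\Delta\ge3$. For $h<1/(\Delta-1)$, we give an exact solver that runs in polynomial time with high probability. For $h>1/(\Delta-1)$, no polynomial-time solver can guarantee the factor $2^{|\mathcal S|^\delta}$, for any fixed $\delta<1$, on even an inverse-polynomial fraction of the queries, unless NP = RP. The hardness holds for every positive query proportion, with evidence drawn from the network and a constant domain size that depends on $\Delta$. For tree-structured networks with large enough constant domains, we also determine the cost of exact inference at and above the threshold, assuming the randomized Exponential Time Hypothesis. With $n$ variables it is $2^{(\log n)^{3\pm o(1)}}$ at the threshold and $2^{n^{\alpha\pm o(1)}}$ above it, where $\alpha=1+\log_{\Delta-1}h$.

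## Introduction

SPNs answer marginal queries in linear time (Poon and Domingos 2011). Selective SPNs also answer MAP queries in linear time, provided that no variable is hidden (Peharz et al. 2016). Applications usually have hidden variables, so it is natural to ask how many of them efficient MAP inference can tolerate.

Previous hardness results allow an adversary to choose the query. Park and Darwiche (2004) proved that MAP is hard to approximate in polytrees, and De Campos (2011) proved it for tree-structured Bayesian networks (BNs). Conaty, Mauá, and de Campos (2017) and Mei, Jiang, and Tu (2018) ruled out the factor $2^{|\mathcal S|^\delta}$ for SPNs, for every $\delta<1$. Later work has developed exact, learned and sampling-based solvers (Choi, Friedman, and Van den Broeck 2022; Arya, Rahman, and Gogate 2024; Shorvon, Mallmann-Trenn, and Watson 2026).

In experiments, however, the network is fixed first and the query is random. With this protocol, Mei, Jiang, and Tu (2018) found that most solvers deteriorate as the hidden proportion grows. They suggested that the problem itself becomes harder, pointing to the exponential number of parse trees per sample after hidden variables are summed out. Worst-case results cannot decide whether this is so. The number of parse trees cannot decide it either, since it is already exponential for an SPN compiled from a Markov chain, at any positive hidden proportion.

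In this paper, we prove that hiding more variables does make random queries harder for a natural class of SPNs, and we locate the transition. The class consists of selective SPNs with positive distributions, bounded domains, and Markov blankets of size at most $\Delta$. We make three contributions. First, above $h=1/(\Delta-1)$, the known worst-case inapproximability holds for almost all queries (Thm. 1). Second, below this value, almost all queries can be solved exactly in polynomial time (Thm. 2). Third, for tree-structured BNs we give nearly matching time bounds for every $h$ (Thm. 3). Our lower bounds assume a positive query proportion, evidence drawn from the network, and a sufficiently large constant domain size.

| | $h<\frac1{\Delta-1}$ | $h=\frac1{\Delta-1}$ | $h>\frac1{\Delta-1}$ |
|---|---|---|---|
| SPNs in the class | exact, polynomial | open | hard to approximate to $2^{\lvert\mathcal S\rvert^\delta}$ unless NP = RP |
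| Trees of degree at most $\Delta$, exact inference | polynomial | $2^{(\log n)^{3\pm o(1)}}$ | $2^{n^{\alpha\pm o(1)}}$ |

Table 1: Complexity of a random query. The lower bounds for trees assume the randomized Exponential Time Hypothesis.

The main difficulty is that a hard network must be built before the query is known. Any part of a gadget may be observed or handed to the maximizer, and the network must stay narrow enough to have a small SPN. The closest results we know are those of Bennett, Reichman, and Shinkar (2016), who showed that several NP-hard problems remain hard after random deletions, and the sharp computational threshold of the hard-core model (Weitz 2006; Sly 2010). We are not aware of an earlier threshold theorem for random MAP queries.

## Background

We mostly follow the notation of Mei, Jiang, and Tu (2018). The variables are $\mathbf X=\{X_1,\dots,X_n\}$, and a sample is an element of $\mathbf{val}(\mathbf X)$.

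### Sum-product networks

All SPNs are complete and decomposable, with indicator leaves and nonnegative rational weights. They need not be normalized. We write $|\mathcal S|$ for the encoding length of $\mathcal S$ and $\mathbf{sc}(\mathsf N)$ for the scope of a node $\mathsf N$.

A *parse tree* starts at the root and keeps one child of each sum it reaches and all children of each product it reaches. Its leaves specify a sample, and its value is the product of its weights. The value $\mathcal S(\mathbf x)$ is the total value of the parse trees of $\mathbf x$. An SPN is *selective* if no sample has two parse trees. It is *positive* if $\mathcal S(\mathbf x)>0$ for all $\mathbf x$.

**Definition 1** (Dependency Graph)**.** Two variables of a positive SPN are adjacent if they are dependent given some assignment to all other variables. The neighbors of a variable form its Markov blanket. We write $\mathcal C(\Delta,d)$ for the class of positive selective SPNs in which every variable has at most $\Delta$ neighbors and at most $d$ values.

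By the Hammersley–Clifford theorem (Lauritzen 1996), a positive $\mathcal S$ is a product of factors on the cliques $K$ of its dependency graph. For any fixed sample $\mathbf x^\circ$, these can be taken to be

$$\phi_K(\mathbf x[K])=\prod_{J\subseteq K}\mathcal S\big(\mathbf x[J],\mathbf x^\circ[\mathbf X\setminus J]\big)^{(-1)^{|K\setminus J|}}.\tag{1}$$

Conversely, a product of positive factors on the vertices and edges of a graph has its dependency graph contained in that graph.

### Random queries

A query consists of a partition of $\mathbf X$ into $\mathbf Q,\mathbf E,\mathbf H$ and an evidence $\mathbf e\in\mathbf{val}(\mathbf E)$. The *score* of $\mathbf q\in\mathbf{val}(\mathbf Q)$ is $\sum_{\mathbf h}\mathcal S(\mathbf q,\mathbf e,\mathbf h)$. MAP inference asks for an assignment of maximum score. To approximate MAP to a factor $r$ is to find an assignment with at least $1/r$ times that score.

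**Definition 2** (Random Query)**.** Fix rationals $q>0$ and $h\ge0$ with $q+h\le1$. Each variable is placed independently in $\mathbf Q$ with probability $q$, in $\mathbf H$ with probability $h$, and in $\mathbf E$ otherwise. The evidence is the restriction to $\mathbf E$ of an independent sample from the network.

The most likely triple of set sizes has probability at least $(n+1)^{-2}$. Our theorems allow arbitrary inverse-polynomial probabilities, so they also hold when the three sizes are fixed to this triple.

A *hidden cluster* of a graph is a connected component of the subgraph induced by $\mathbf H$. Constants in asymptotic notation may depend on all fixed parameters.

## Theoretical results

### Flow models

If a gadget stores a bit by copying it to many variables, the evidence reveals the bit. We instead store information in flows. An observed variable then only blocks one route, and the flow can take another.

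**Definition 3** (Flow Model)**.** A flow model consists of a graph, a finite abelian group $G$, and the following data.

1. Each vertex holds some *registers* with values in $G$, and possibly a *control* with values in a finite set. Together these form the variable of the vertex.
2. The registers are subject to homogeneous linear equations with integer coefficients. Each equation involves one vertex or two adjacent vertices. The solutions form a group $\Lambda$.
3. Some registers are *terminals*. A terminal $\tau$ has a positive integer weight $a_\tau$ and an *owner*, which is a neighbor of the vertex holding $\tau$. The control of the owner selects a nonzero element $\pi_\tau\in G$.

We require that no element of $\Lambda$ has exactly one nonzero terminal.

Let $M=\max\{1,\sum_\tau a_\tau\}$ and $\epsilon=1/(100M^3)$. Each equation contributes a factor that is $1$ if it holds and $0$ otherwise. Each terminal contributes a factor that is $1$ at value $0$, is $\epsilon a_\tau$ at value $\pi_\tau$, and is $0$ otherwise. Let $F_0$ be the product of these factors. Replacing every zero entry of every factor by $\epsilon^3/|\mathbf{val}(\mathbf X)|$ gives a positive function $F$, which defines the distribution of the model.

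Let $\Lambda^0$ be the subgroup of $\Lambda$ in which all terminals vanish. Let $\Lambda_{\mathbf H}$ be the subgroup in which all registers outside $\mathbf H$ vanish. A sample is *quiet* if its registers lie in $\Lambda^0$. A partial assignment is quiet if it extends to a quiet sample.

Given all controls, two terminals $\tau,\tau'$ *cancel* if some element of $\Lambda_{\mathbf H}$ equals $\pi_\tau$ at $\tau$, $\pi_{\tau'}$ at $\tau'$, and $0$ at all other terminals. Define

$$\Phi:=\mathbb E\sum_{\{\tau,\tau'\}\text{ cancel}}a_\tau a_{\tau'},\tag{2}$$

where the expectation is over independent uniform hidden controls. Once the query is fixed, $\Phi$ is a function of the controls in $\mathbf Q$.

**Lemma 1.** *(a) The distribution of a flow model is within total variation distance $0.03$ of the uniform distribution on quiet samples. Under the latter, the controls are independent and uniform.*

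*(b) If the evidence is quiet and $\mathbf q$ approximates MAP to $1+\epsilon^2/20$, then the controls of $\mathbf q$ satisfy $\Phi>\max\Phi-1/4$.*

*Proof.* All factors are at most $1$, so passing from $F_0$ to $F$ increases any sum over samples by at most $\epsilon^3$. Divide all scores by $|\Lambda_{\mathbf H}\cap\Lambda^0|$ and by the number of assignments to the hidden controls.

Fix the variables outside $\mathbf H$. Their extensions in $\Lambda$ form a coset of $\Lambda_{\mathbf H}$ or the empty set. Hence every terminal vector that occurs does so exactly $|\Lambda_{\mathbf H}\cap\Lambda^0|$ times. For fixed controls, the terminal vectors with $k$ nonzero entries have total weight at most $(\epsilon M)^k/k!$.

If the assignment is not quiet, the zero terminal vector does not occur. The score is then at most $\exp(\epsilon M)-1+\epsilon^3<0.03$. The same estimate with all variables hidden shows that the non-quiet samples weigh at most $0.03$ times as much as the quiet ones. Every quiet sample has weight $1$, which proves (a).

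If the assignment is quiet, the coset has a representative in $\Lambda^0$, so its terminal vectors are those of $\Lambda_{\mathbf H}$. The score is therefore

$$1+\epsilon^2\Phi+\rho,\qquad 0\le\rho\le(\epsilon M)^3+\epsilon^3\le\epsilon^2/50.$$

With quiet evidence, every choice of query controls is part of a quiet assignment, and the optimum lies in $[1,2]$. The score of $\mathbf q$ is thus within $\epsilon^2/10$ of the optimum. It follows that $(\mathbf q,\mathbf e)$ is quiet and that $\Phi\ge\max\Phi-1/10-1/50$. $\square$

We will use the following equations. To impose *conservation* on a graph, give each edge a register at either end and require the two to sum to zero. At each vertex, require its edge registers and any designated *inputs* to sum to zero. Inputs supported on a connected set $K$ can be balanced using only edges inside $K$ if and only if they sum to zero. Necessity follows by adding the equations, and sufficiency by routing along a spanning tree of $K$.

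### Approximation complexity

The threshold enters the reduction through the following lemma.

**Lemma 2.** *Let $\Delta\ge3$ and $1/(\Delta-1)<h<1$. There are constants $\xi,\beta>0$ and a sequence of $\Delta$-regular graphs $B$ of growing size with the following property. Subdivide each edge independently with probability $\xi$, and call the new vertices slots. Hide each vertex independently with probability $h$. Then with probability $1-o(1)$ some hidden cluster contains at least $2\beta|E(B)|$ slots.*

The proof is given after the references.

**Theorem 1.** *Fix $\Delta\ge3$, $d\ge4^\Delta$, $q>0$, $h>1/(\Delta-1)$, $0\le\delta<1$ and $c>0$. Suppose that a randomized polynomial-time algorithm, for every $\mathcal S\in\mathcal C(\Delta,d)$, approximates MAP to $2^{|\mathcal S|^\delta}$ with probability at least $|\mathcal S|^{-c}$ over a random query and its own coins. Then NP = RP.*

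*Proof.* We reduce from the following NP-complete problem (Lovász 1973). Given $m$ triples of distinct elements, color the elements with two colors so that no triple is monochromatic. We may assume that $m$ is large.

We build a flow model in which each control colors one triple, and two terminals can cancel only if they give the same color to the same element. Flows must therefore carry the name of an element, which has $\Theta(\log m)$ bits, through a damaged graph of width $O(\log m)$. An error-correcting code makes this possible.

*Step 1: a linear system.* By Sipser and Spielman (1996), there are constants $\kappa_0,\gamma>0$ with the following property. For every large $N$, we can construct in polynomial time a matrix $A$ over $\mathbb F_2$ with $N$ columns, no zero rows, and at most $\kappa_0$ ones in each row and column, whose kernel has dimension and minimum distance at least $\gamma N$.

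Choose $N=O(\log m)$ with $2^{\gamma N}>3m$ and $T:=2^N\ge m^{20}$. Give the elements $x$ names $g_x\in\mathbb F_2^N$ that lie in distinct nonzero cosets of $\operatorname{im}A^\top$.

Create *heads* $t=1,\dots,T$ and assign them to the triples cyclically. Each head has three terminals $\tau$, one for each element $x(\tau)$ of its triple. Write $s_\tau$ for the value of $\tau$. The *unknowns* are the coordinates of vectors $u_\tau$ of length $N$, vectors $y_1,\dots,y_{T-1}$ of length $N$, and vectors $z_1,\dots,z_T$ indexed by the rows of $A$. Put $y_0=y_T=0$. With $\tau$ ranging over the terminals of head $t$, the equations at time $t$ are

$$u_{\tau,1}=s_\tau,\qquad u_{\tau,i+1}=u_{\tau,i}\quad(i<N),\tag{3}$$

$$y_{t-1,i}+y_{t,i}+(A^\top z_t)_i=\sum_\tau g_{x(\tau),i}\,u_{\tau,i}\quad(i\le N).\tag{4}$$

For some constant $\kappa$, each equation has at most $\kappa$ terms and each unknown occurs in at most $\kappa$ equations. Adding Eq. 4 over all times shows that every solution satisfies

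$$\sum_\tau s_\tau g_{x(\tau)}\in\operatorname{im}A^\top.\tag{5}$$

*Step 2: the flow model.* Let $G=\mathbb F_2^2$, and identify its two basis vectors with the two colors. Let $p>0$ be a small constant, chosen in Step 3. Choose an integer $P$ with $(1-(\beta h)^\kappa)^P\le p$. Fix a graph $B$ from Lemma 2 with failure probability at most $p$ and with $\beta|E(B)|\ge\kappa P$. Its size is constant.

Replace each equation by a *block*, which is an independently subdivided copy of $B$ with conservation. Replace each unknown by $P$ *connectors*. If the unknown occurs in $r$ equations, a connector is a path of $r$ vertices with one register each, all required to be equal. Its $i$-th vertex picks a uniformly random edge of $B$ in the block of the $i$-th equation. If all $r$ picks hit unused slots, we join the vertices to these slots and make their registers inputs there. Otherwise we discard the connector.

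Each terminal is a single connector with one vertex and has weight $1$. If it is discarded, we set $s_\tau=0$. Each head is a further vertex, adjacent to its terminals and owning them. Its control is one of the six non-monochromatic colorings of its triple, and $\pi_\tau$ is the color given to $x(\tau)$.

The maximum degree is $\Delta$, and each variable has at most $4^\Delta$ values. Take any element of $\Lambda$, and give each unknown the sum of the values of its connectors. By conservation in the blocks, this solves Eqs. 3 and 4 in each coordinate of $G$. Eq. 5 therefore excludes a single nonzero terminal, so we have a flow model.

Eq. 5 also shows that two terminals can cancel only if they have the same element and the same color. Exchanging the coordinates of $G$ preserves $\Lambda_{\mathbf H}$, so whether they cancel does not depend on which color they share. Call two terminals *linked* if they cancel whenever their colors agree. Then $\Phi$ is the expected number of linked pairs whose colors agree.

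*Step 3: a typical partition.* The *core* of a block is its hidden cluster with the most slots, with ties broken in a fixed way. An unknown or terminal is *alive* if one of its connectors is entirely hidden and is attached only to cores. Otherwise it is *dead*. Head $t$ is *good* if its vertex is in $\mathbf Q$, and its terminals and all coordinates of $z_t$ and of its three vectors $u_\tau$ are alive.

First reveal the blocks and which of their vertices are hidden. Independently for each block, the core has fewer than $2\beta|E(B)|$ slots with probability at most $p$. Then reveal the connectors one at a time. In any block with a large core, whatever has been revealed before, a connector vertex is hidden and picks an unused core slot with probability at least $\beta h$. We can therefore couple the construction with independent *marks* so that:

- each equation and each unknown is marked with probability $p$;
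- each terminal is marked with probability $1-\beta h$;
- an unknown or terminal is alive if neither it nor any of its equations is marked.

The unknowns $z_t,u_\tau$ of head $t$ occur only in equations at time $t$. So the heads are good on independent events of probability at least $q(\beta h)^3(1-p)^{(\kappa_0+7)N}$. For small $p$ this is $\Omega(T^{-1/20})$. Each triple has at least $\lfloor T^{19/20}\rfloor$ heads. By Chernoff's bound, with probability $1-o(1)$:

**(A)** Every triple has at least $T^{0.85}$ good heads.

Define an auxiliary graph on the unknowns $y$ and $z$. For each $t<T$ and each row $j$, put a clique on $z_{t,j}$, $z_{t+1,j}$ and all $y_{t,i}$ with $A_{ji}=1$. This graph has bounded degree, so it has at most $O(TN)C^k$ connected sets of size $k$, where $C$ does not depend on $p$.

Any $k$ unknowns include $k/\kappa^2$ that pairwise share no equation. They are therefore all dead with probability at most $((\kappa+1)p)^{k/\kappa^2}$. Take $k=\lceil\gamma N\rceil$. For small $p$, a union bound shows that with probability $1-o(1)$:

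**(B)** Every connected component of dead unknowns in the auxiliary graph has size less than $\gamma N$.

*Step 4: good heads are linked.* Assume (B). Let $\tau,\tau'$ be terminals of good heads $t<t'$ with the same element $x$. We show that they are linked. The argument adapts the cluster analysis of faulty syndrome measurements by Kovalev and Pryadko (2013) and Gottesman (2014).

Set $s_\tau,s_{\tau'}$ and all coordinates of $u_\tau,u_{\tau'}$ to $1$. Set all other terminals and vectors $u$ to $0$. We want to solve Eq. 4 for $y,z$ with all dead unknowns equal to $0$.

Consider a linear combination of these equations, with coefficient vector $w_r\in\mathbb F_2^N$ at time $r$, in which every alive unknown has coefficient $0$. Its right-hand side is $\langle w_t+w_{t'},g_x\rangle$. By linear duality, it suffices to prove that $w_t=w_{t'}$ for every such combination.

The coefficient vectors of $y_r$ and $z_r$ are $Y_r=w_r+w_{r+1}$ and $Z_r=Aw_r$. They are supported on dead unknowns, and

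$$AY_r=Z_r+Z_{r+1}.\tag{6}$$

Let $Y^K_r,Z^K_r$ be their restrictions to a dead component $K$. The terms in any one row of Eq. 6 belong to a clique of the auxiliary graph, so the nonzero terms lie in a single component. Hence Eq. 6 also holds for the restrictions.

Since the two heads are good, $Z_t=Z_{t'}=0$. Summing over $r$ gives $A\sum_{r=t}^{t'-1}Y^K_r=0$. The vector $\sum_{r=t}^{t'-1}Y_r^K$ has weight at most $|K|<\gamma N$, so it is zero. Summing over $K$ gives $w_t=w_{t'}$.

The required solution therefore exists. Fix a color. For each unknown or terminal of value $1$, put this color on one connector that witnesses that it is alive, and put $0$ on all other connectors. In every block, the nonzero inputs lie in the core and sum to zero, so they can be routed inside the core. The result lies in $\Lambda_{\mathbf H}$, and thus $\tau,\tau'$ are linked.

*Step 5: decoding.* Suppose that the evidence comes from a uniform quiet sample. The terminals linked to a given terminal belong to distinct heads, so those with owners in $\mathbf E$ have independent uniform colors. By Hoeffding's bound, with probability $1-o(1)$:

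**(C)** For every terminal, the two color counts among its linked terminals with owners in $\mathbf E$ differ by at most $T^{0.6}$.

By Lemma 1(a), with probability at least $0.9$ the true evidence is quiet and (A), (B) and (C) hold. In this case we call the model and its query *successful*.

A linked pair with a hidden owner contributes $1/2$ to $\Phi$. A pair with both owners in $\mathbf E$ contributes a constant. By (C), the total contribution of pairs with one owner in $\mathbf Q$ and one in $\mathbf E$ varies by at most $3T^{1.6}$. If a proper coloring exists, it makes all linked pairs with both owners in $\mathbf Q$ agree. By Lemma 1(b), an approximation to $1+\epsilon^2/20$ then leaves at most $3T^{1.6}+1$ of these pairs in disagreement.

Given such an approximation, assign to each triple the most frequent control among its good heads. If two triples colored a common element differently, (A) and Step 4 would give at least $(T^{0.85}/6)^2>3T^{1.6}+1$ disagreeing pairs. The chosen controls therefore form a proper coloring.

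*Step 6: the SPN.* Group the vertices by time. Each group has $O(N)$ vertices, and edges join only equal or consecutive groups. List the variables group by group.

For each position $i$, create one sum node for each assignment to the $O(N)$ earlier variables that have a neighbor at position $i$ or later. For each value of $X_i$, this sum has a child that multiplies the indicator of that value with the matching sum at position $i+1$, if there is one. The arc weight is the product of the factors whose last variable is $X_i$. This is a selective SPN for $F$, of size $2^{O(N)}=\mathrm{poly}(m)$.

Let $\mathcal S$ be the product of $J$ independently generated copies on disjoint variables. Then $\mathcal S\in\mathcal C(\Delta,d)$ and $|\mathcal S|\le J\log J\cdot\mathrm{poly}(m)$. In every copy $1/\epsilon\le\mathrm{poly}(m)$. Since $\delta<1$, we can choose $J=\mathrm{poly}(m)$, with $J\ge m$, so that $2^{2|\mathcal S|^\delta/J}\le1+\epsilon^2/20$ in every copy.

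Draw a random query, which takes polynomial time up to a negligible sampling error, and run the assumed algorithm. With probability $1-2^{-\Omega(J)}$, at least $J/2$ copies are successful. The approximation factors of the copies are at least $1$, and their product is the overall factor. So if the algorithm meets its guarantee, some successful copy is approximated to $1+\epsilon^2/20$.

We decode every copy and accept only if we obtain a proper coloring. If one exists, we accept with probability at least $|\mathcal S|^{-c}-2^{-\Omega(J)}$. Polynomially many repetitions give an RP algorithm. $\square$

Every $h>0$ exceeds $1/(\Delta-1)$ for some constant $\Delta$. Thm. 1 therefore also settles the case of unrestricted selective SPNs: random queries are easy at $h=0$ and are inapproximable, in the same sense, at every fixed $h>0$.

## Exact solver

Below the threshold, hidden clusters are small and can be summed out by enumeration. This alone does not give an efficient solver, because maximization on bounded-degree graphs is NP-hard. We show that a small selective SPN always contains a parse tree along which the remaining maximization is easy.

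We assume that every product has two children, which preserves selectivity and costs only a polynomial increase in size. The *cut* of a node is the set of edges of the dependency graph with exactly one end in its scope. The next lemma is a weighted counterpart of the width lower bounds for Boolean circuits of Amarilli et al. (2020). It needs no lower bound on the strength of the dependencies.

**Lemma 3.** *Every $\mathcal S\in\mathcal C(\Delta,d)$ has a parse tree in which all cuts have size $O(\log|\mathcal S|)$.*

*Proof.* Every sample has exactly one parse tree. Let $R$ be the set of samples whose parse tree contains a given node $\mathsf N$. Exchanging the subtrees below $\mathsf N$ shows that $R$ is a product set with respect to $\mathbf{sc}(\mathsf N)$ and its complement. On $R$, the function $\log\mathcal S$ is a function of the first part plus a function of the second.

Suppose that the cut of $\mathsf N$ has size $k$. Greedily choose $\ell=\Omega(k)$ cut edges $U_iV_i$, with $U_i\in\mathbf{sc}(\mathsf N)$, whose closed neighborhoods are pairwise disjoint. Generate a uniform sample in two stages. First choose the values of all other variables, and two independent uniform candidate values for each $U_i$ and each $V_i$. Then select among the candidates using uniform bits $\sigma_i$ for $U_i$ and $\sigma_i'$ for $V_i$.

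After the first stage, the clique factorization gives

$$\log\mathcal S=f(\sigma)+f'(\sigma')+\sum_{i=1}^\ell\theta_i\sigma_i\sigma_i'.$$

The coefficient $\theta_i$ depends only on the choices in the closed neighborhood of $U_iV_i$. Since $U_i$ and $V_i$ are adjacent, some such choice makes it nonzero. The events $\theta_i\ne0$ are thus independent, and each has probability at least $d^{-2\Delta-2}$. Let $r$ be the number of them that occur.

The pairs $(\sigma,\sigma')$ that lead into $R$ form a product set $I\times I'$. Suppose it is nonempty. Because $\log\mathcal S$ is additive on it, the direction spaces of the real affine hulls of $I$ and $I'$ are orthogonal under the form $\sum_i\theta_i\sigma_i\sigma_i'$. This form has rank $r$, so the two dimensions sum to at most $2\ell-r$. An affine space of dimension $j$ contains at most $2^j$ Boolean points. Hence $|I||I'|\le2^{2\ell-r}$, and

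$$\Pr[\mathbf x\in R]\le\mathbb E\,2^{-r}\le\left(1-\tfrac12d^{-2\Delta-2}\right)^\ell=2^{-\Omega(k)}.$$

For a large constant $C$, a union bound shows that the nodes with cuts larger than $C\log|\mathcal S|$ cannot cover all samples. The parse tree of an uncovered sample has the required property. $\square$

**Algorithm 1** Calculate $MAP_{\mathcal S}(\mathbf Q,\mathbf e,\mathbf H)$

1. Compute the dependency graph and the factors of Eq. 1.
2. Find a parse tree $\mathcal T$ whose largest cut is as small as possible.
3. Substitute $\mathbf e$ into the factors.
4. For each hidden cluster, multiply the factors that meet it and sum out its variables.
5. Maximize the product of the resulting factors by dynamic programming along $\mathcal T$.

**Theorem 2.** *Fix $\Delta\ge3$, $d$, $h<1/(\Delta-1)$ and $c>0$. For every $\mathcal S\in\mathcal C(\Delta,d)$, Algorithm 1 is exact. With probability at least $1-|\mathcal S|^{-c}$ over $\mathbf H$, it runs in time $|\mathcal S|^{O(1)}$ for all $\mathbf Q$, $\mathbf E$ and $\mathbf e$.*

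*Proof.* Whether two variables are dependent given the rest is determined by the values of at most $\Delta$ other variables. In Line 1 it therefore suffices to test the assignments that differ from a fixed one in at most $\Delta$ other positions. Line 2 is one bottom-up pass, and by Lemma 3 the cuts of $\mathcal T$ have size $O(\log|\mathcal S|)$. Each clique meets at most one hidden cluster, so the product of the factors after Line 4 is the score.

For Line 5, define the *interface* of a node of $\mathcal T$ as the query variables in its scope that share a factor with a variable outside it. For each assignment to the interface, store the maximum product of the factors contained in the scope. At a product node, every factor not yet used involves only interface variables of the two children, so the table is obtained by enumerating both interfaces. Backtracking from the root gives an exact solution. The running time is polynomial if all clusters and interfaces have size $O(\log|\mathcal S|)$.

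Fix a set $W$ of variables, and explore the hidden clusters that meet it, one variable at a time. Each hidden variable outside $W$ has at most $\Delta-1$ unexplored neighbors. Finding $x$ hidden variables thus takes at most $2|W|+(\Delta-1)x$ examinations. By Chernoff's bound, for a large constant $C$ and all $x\ge C|W|$,

$$\Pr[\text{these clusters have total size}\ge x]\le\Pr\big[\mathrm{Bin}(2|W|+(\Delta-1)x,\,h)\ge x\big]\le2^{-\Omega(x)}.\tag{7}$$

Apply this to every single variable and to the set of endpoints of every cut of $\mathcal T$. These sets do not depend on $\mathbf H$. With probability at least $1-|\mathcal S|^{-c}$, all the resulting total sizes are $O(\log|\mathcal S|)$.

Finally, an interface variable is either an endpoint of a cut edge or is joined to the outside of the scope by a path through one hidden cluster. In the second case the path contains a cut edge with an endpoint in that cluster. So every interface consists of cut endpoints and neighbors of the clusters that meet them, and it has size $O(\log|\mathcal S|)$. $\square$

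## Tree-structured networks

A tree-structured BN compiles into an SPN of linear size (Mei, Jiang, and Tu 2018, Lemma 1), and that SPN is selective. With bounded domains, MAP in such BNs has a fully polynomial approximation scheme (De Campos 2011), so Thm. 1 cannot be expected to extend to them. We show that exact inference nevertheless has the same threshold.

Let $b=\Delta-1\ge2$. For $1/b\le h<1$, let $\alpha=1+\log_bh\in[0,1)$.

**Lemma 4.** *Let $1/b\le h<1$ and $c>0$.*

*(a) In every tree with $n$ vertices and degree at most $\Delta$, with probability at least $1-n^{-c}$ all hidden clusters have size $O(n^\alpha\log^3n)$.*

*(b) In the complete $b$-ary tree of depth $D$, let $U$ count the non-hidden children of the vertices in the hidden cluster of the root. If $h>1/b$, then $U=\Omega(b^{\alpha D})$ with probability $\Omega(1)$. If $h=1/b$, then $U=\Omega(D^3)$ with probability at least $2^{-O(D)}$.*

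The proof is given after the references.

The randomized Exponential Time Hypothesis (rETH) states that, for some $\eta>0$, no bounded-error algorithm solves 3-SAT on $k$ variables in time $O(2^{\eta k})$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard reduction, it excludes time $2^{o(m)}$ for Subset Sum with $m$ numbers of $O(m)$ bits.

**Theorem 3.** *Fix $\Delta\ge3$, $d$, $q>0$, $h$ and $c>0$. Consider random queries on tree-structured BNs with $n$ variables, degree at most $\Delta$, and at most $d$ values per variable. The following times omit factors polynomial in the input length.*

*(a) An exact solver runs, with probability at least $1-n^{-c}$, in time $n^{O(1)}$ if $h<1/b$, and in time $2^{O(n^\alpha\log^3n)}$ if $h\ge1/b$.*

*(b) Let $d\ge4\cdot27^\Delta$ and assume rETH. Consider a solver that is exact with probability at least $n^{-c}$ on every such BN. If $h=1/b$, it cannot run in time $2^{o(\log^3n/\log\log n)}$. If $h>1/b$, it cannot run in time $2^{n^{\alpha'}}$ for any $\alpha'<\alpha$.*

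*Proof.* (a) After substituting the evidence and summing out each hidden cluster, the factor graph is a forest. Max-product then takes time exponential only in the size of the largest cluster. Eq. 7 and Lemma 4(a) bound this size.

(b) Consider a Subset Sum instance $\sum_{i=1}^mw_ix_i=w_0$ with $x\in\{0,1\}^m$. De Campos (2011) also uses number problems for hardness in networks with bounded domains. Here the encoding must tolerate a random number of copies of each item.

*The encoding.* For a positive integer $L$, an integer vector $y$ of length $2m$, and a sign $y_0$, let

$$\ell(y_0,y)=\Big(\sum_{i=1}^mw_iy_i-w_0y_0\Big)+\sum_{i=1}^mR^i\big(y_{m+i}-L(2y_i-y_0)\big)=:\sum_{j=0}^{2m}a_jy_j.$$

Choose the integer $R$ larger than the absolute value of every bracket on $\|y\|_\infty<3L$, and large enough that all $a_j\ne0$. In this range $\ell=0$ forces every bracket to vanish. Then $|2y_i-y_0|<3$, so $x_i=y_0y_i$ is Boolean and solves the instance. Conversely, a solution gives a zero of $\ell$ with $\|y\|_\infty\le L$.

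*The flow model.* Take the complete $b$-ary tree of depth $D$ with conservation over $G=\mathbb Z_3$. Choose $L$ uniformly among the $O(D)$ integers $\lceil1.5^i\rceil\le b^{D+1}$. Give each non-root vertex an independent uniform *type* in $\{1,\dots,2m\}$.

A vertex of type $j$ owns two terminals of weight $|a_j|$, which are held by its parent and are inputs there. Its control is a pair of signs, one for each terminal, and $\pi_\tau$ is that sign times $\operatorname{sgn}a_j$. An extra vertex adjacent to the root owns one terminal of weight $2|a_0|$, an input at the root. Its control is a sign $y_0$, and it selects $y_0\operatorname{sgn}a_0$.

The terminals of any element of $\Lambda$ sum to zero, so this is a flow model. Each vertex holds at most $3\Delta$ registers, and hence has at most $4\cdot27^\Delta$ values.

Two terminals cancel exactly when they are held in the same hidden cluster and select opposite values. Reading $\pi_\tau$ as $\pm1$, such a pair contributes $a_\tau a_{\tau'}(1-\pi_\tau\pi_{\tau'})/2$. Therefore

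$$\Phi=\text{const}-\frac14\sum_KW_K^2,$$

where $W_K$ is the sum of $a_\tau\pi_\tau$ over the terminals held in cluster $K$ whose owners are not hidden. The $W_K$ are integers and depend on disjoint sets of signs. By Lemma 1(b), with quiet evidence an exact MAP solution minimizes every $|W_K|$.

*The cluster of the root.* Suppose that the root is hidden and the extra vertex is in $\mathbf Q$. For the cluster of the root we have $W_K=2\ell(y_0,y)$, where $y_j$ is half the sum of the signs of its non-hidden children of type $j$. Let $n_j$ of these children be in $\mathbf Q$, and let $o_j$ be the contribution to $y_j$ of those in $\mathbf E$. The solver can give $y_j$ exactly the integer values in $[o_j-n_j,o_j+n_j]$.

Condition on $\mathbf H$ and $L$. Each $n_j$ is binomial with mean $\mu=Uq/(2m(1-h))$. Under uniform controls, $o_j$ is a sum of independent centered variables bounded by $1$, with total variance $O(\mu)$. Suppose that $U\ge Cm\log m$ for a large constant $C$. By Bernstein's inequality and Lemma 1(a), with probability at least $0.8$ the evidence is quiet and

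$$|n_j-\mu|+|o_j|\le\mu/10\quad\text{for all }j.$$

With probability $\Omega(1/D)$ over $L$, we also have $1.5L\le\mu\le2.5L$. The range of every $y_j$ then contains $[-L,L]$ and lies inside $(-3L,3L)$. If the Subset Sum instance is solvable, any exact MAP solution now yields a solution to it.

*Amplification.* Choose the smallest $D$ for which the bound on $U$ in Lemma 4(b) is at least $Cm\log m$. Take independent copies of the model, join them into one tree by edges with constant factors between leaves, and convert the result to a BN by message passing. An exact solution is exact in every copy.

If $h>1/b$, each copy works with probability $\Omega(1/D)$. We take $D^3$ copies, so that $n=m^{1/\alpha+o(1)}$. If $h=1/b$, each copy works with probability at least $2^{-C'D}$ for some constant $C'$. We take $2^{\lceil2C'D\rceil}$ copies, so that $\log n=\Theta(D)$ and $m=\Theta(\log^3n/\log\log n)$.

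In both cases, the probability that no copy works is $n^{-\omega(1)}$, and the construction takes time $\mathrm{poly}(n)=2^{o(m)}$. We repeat it $O(n^c)$ times and check all decoded answers. A solver as in (b) would then solve Subset Sum in time $2^{o(m)}$, contradicting rETH. $\square$

## Conclusion

For positive selective SPNs with Markov blankets of size at most $\Delta$ and sufficiently large constant domains, random MAP queries pass from exactly solvable to inapproximable (unless NP = RP) at the hidden proportion $1/(\Delta-1)$. The location does not depend on how the other variables are divided, as long as the query proportion is positive. What changes at the threshold is that the hidden variables can form large connected clusters. For tree-structured networks, the size of these clusters determines the running time under rETH, including at the critical point.

Several cases remain open. We do not know the complexity of the whole class $\mathcal C(\Delta,d)$ at the critical point, or whether the threshold is the same for binary variables. Our exact solver also relies on positivity, selectivity and bounded Markov blankets, which common SPN learning algorithms do not guarantee.

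## Proof of Lemma 2

*Proof.* We use the sprinkling method of Ajtai, Komlós, and Szemerédi (1982), as applied to expanders by Alon, Benjamini, and Stacey (2004).

There is a constant $c_0>0$ such that, for every $g$, there are arbitrarily large $\Delta$-regular graphs of girth greater than $g$ in which each set $W$ of at most half the vertices has at least $c_0|W|$ outgoing edges. Indeed, a random regular graph has this expansion with probability tending to $1$, and has this girth with probability bounded away from $0$ (Bollobás 1980; 1988). Let $B$ be such a graph, with $\nu$ vertices and girth greater than $2L+1$. The constant $L$ is chosen below.

Choose $h_1<h$ and a rational $\xi>0$ with $h_1(1-\xi)(\Delta-1)>1$. Call a vertex of $B$ *open* if it is hidden. Call an edge open if it is not subdivided or its slot is hidden. We generate the open set as the union of two independent rounds. The first opens vertices with probability $h_1$ and edges with probability $1-\xi$. The second opens vertices with probability $(h-h_1)/(1-h_1)$ and edges with probability $h$. Let $\zeta>0$ be the smaller of the last two numbers.

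On the infinite $\Delta$-regular tree, the first round puts the root in an infinite component with some probability $4\theta>0$. By the girth condition, each vertex of $B$ lies in a first-round component of size at least $L$ with probability at least $4\theta$. This event depends only on a ball of radius $L$. By Chebyshev's inequality, with probability $1-o(1)$ these *large* components cover at least $3\theta\nu$ vertices.

Suppose that no component has $\theta\nu$ vertices after the second round. Then the large components can be divided into two groups, each covering at least $\theta\nu$ vertices, with no open path between them. There are at most $2^{\nu/L}$ such divisions.

Fix one division. By expansion and Menger's theorem, its groups are joined by $c_1\nu$ vertex-disjoint paths, where $c_1>0$ depends only on $c_0,\theta,\Delta$. At least half of these paths have at most $2/c_1$ vertices. The second round opens each of those entirely, independently, with probability at least $\zeta^{4/c_1}$. The groups thus stay disconnected with probability at most $\exp(-\zeta^{4/c_1}c_1\nu/2)$. For large $L$, a union bound shows that an open component with at least $\theta\nu$ vertices exists with probability $1-o(1)$.

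This component has at least $\theta\nu-1$ open edges. Given the open set, each of them has a hidden slot independently with probability at least $\xi h$. Chernoff's bound completes the proof, with $\beta=\theta\xi h/(2\Delta)$. $\square$

## Proof of Lemma 4

*Proof.* (a) Root the tree at a leaf, so that every vertex has at most $b$ children. Let $n_v$ be the size of the subtree of $v$. Let $S_v$ be the size of the hidden cluster of $v$ within that subtree, with $S_v=0$ if $v$ is not hidden. Put

$$\eta=\frac1{\ln n},\qquad a=\alpha+\eta,\qquad u_v=\frac{\eta}{8b}\Big(\frac{n_v}{n}\Big)^a,\qquad\lambda=\frac{\eta^2}{32b}\,n^{-a}.$$

We may assume that $n$ is large enough that $a\le1$. We prove by induction from the leaves that $g_v:=\ln\mathbb E\exp(\lambda S_v)\le u_v$.

Let $x=\lambda+\sum_wg_w$, where $w$ ranges over the children of $v$. Concavity gives $\sum_wu_w\le b^{1-a}u_v$, and we have $\lambda\le\eta u_v/4$. Hence

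$$x\le(1+\eta/4)\,b^{1-a}u_v\le\eta/4.$$

Since $hb^{1-a}=b^{-\eta}\le2^{-\eta}$, we obtain

$$g_v=\ln\big(1+h(\exp(x)-1)\big)\le hx(1+x)\le2^{-\eta}(1+\eta/4)^2u_v\le u_v.$$

Thus $\Pr[S_v\ge k]\le\exp(1-\lambda k)$, where $1/\lambda=O(n^\alpha\log^2n)$. Every cluster has size $S_v$ for its top vertex $v$, so a union bound proves (a).

(b) Consider an auxiliary law in which the root is hidden and each vertex at depth $t\ge1$ is hidden with probability $h_t$. If $h>1/b$, let $h_t=h$. If $h=1/b$, let

$$h_t=\frac1b\Big(\frac{t+5}{t+4}\Big)^2\le0.72.$$

Let $Z_t$ count the vertices at depth $t$ in the cluster of the root. Its mean $\mu_t$ is $b^{\alpha t}$ in the first case and $((t+5)/5)^2$ in the second.

The martingale $Z_t/\mu_t$ has increments of variance at most $1/\mu_t$, and $\sum_t1/\mu_t$ converges. Therefore $\mathbb EZ_t^2=O(\mu_t^2)$. We also have

$$\mathbb EU=\sum_{t=1}^Db\mu_{t-1}(1-h_t),\qquad U\le b\sum_{t<D}Z_t.$$

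Minkowski's inequality gives $\mathbb EU^2=O((\mathbb EU)^2)$. By the Paley–Zygmund inequality, the event $\mathcal E=\{U\ge\mathbb EU/2\}$ has auxiliary probability at least some constant $p_0>0$. The mean $\mathbb EU$ is $\Theta(b^{\alpha D})$ in the first case and $\Theta(D^3)$ in the second.

In the first case, the auxiliary law is the true law given that the root is hidden, and we are done. In the second case, compare the two laws of the cluster of the root. By the chain rule, the relative entropy of the auxiliary law with respect to the true law is at most

$$\ln\frac1h+\sum_{t=1}^Db\mu_{t-1}\frac{(h_t-h)^2}{h(1-h)}=O(D).$$

The data-processing inequality, applied to $\mathcal E$, gives $p_0\ln(1/\Pr[\mathcal E])\le O(D)+\ln2$. Hence $\Pr[\mathcal E]\ge2^{-O(D)}$ under the true law. $\square$
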